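\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\boldsymbol{\epsilon}}

\title{A Short Proof of Identifiability for\\ Temporal-Instantaneous Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Sun, Li, Zheng and Zhang model the activations of a large language model as linear mixtures of latent concepts with \emph{time-delayed} and \emph{instantaneous} relations. Their main theorem identifies this model up to a change of latent basis and a signed permutation of the noise. Its proof passes through Yule--Walker equations, a block Toeplitz system and transfer functions, and ends by quoting the identifiability of independent component analysis (ICA). We prove the whole theorem, the ICA step included, in about one page. Subtracting the equations of two competing models gives a random vector that is orthogonal to itself, which yields all the parameter identities. The remaining orthogonal ambiguity is removed by one inequality for characteristic functions, which holds near the origin and extends itself to the whole line. No result on ICA or on characterizations of the Gaussian law is assumed.
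\end{abstract}

\section{Introduction}

Concepts extracted from the activations of a large language model (LLM) are easier to trust when the activations determine them. Song et al.~\cite{song} study this question for a linear model in which concepts influence one another both across tokens and within a token. Their Latent Indeterminacy theorem describes the ambiguity that the data leave open, and their other guarantees start from it.

The existing proof has two sources of difficulty. First, it recovers the dynamics from autocovariances. This means deriving and solving a block linear system, comparing column spaces, and inverting a matrix polynomial to get back to the noise. Second, it quotes the identifiability of independent component analysis (ICA)~\cite{comon}. The usual proofs of that fact rest on the Darmois--Skitovich theorem, or on a differential equation for the logarithm of a density or characteristic function~\cite{theis,hkm}.

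Both difficulties can be avoided. To show that two models agree, it is enough to subtract them, without solving either. To show that two noise vectors cannot be nontrivial mixtures of each other, it is enough to use the estimate behind the central limit theorem. This paper contributes the following.

\begin{itemize}
\item[(1)] We derive all the parameter identities from one covariance formula and one subtraction.
\item[(2)] We prove the ICA step by a triangle inequality, with no densities, logarithms, differential equations or analytic continuation.
\item[(3)] We show that the same argument works when the models agree only in distribution on $L+1$ consecutive observations, where $L$ is the largest lag.
\end{itemize}
The complete proof is Appendix~\ref{app:proof}. Section~\ref{sec:related} credits the classical ideas that it uses.

\section{Problem Setting}

We work in the model of~\cite{song}. For $t\in\mathbb{Z}$, the observation $\bx_t\in\R^m$ and the latent vector $\bz_t\in\R^n$ satisfy
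\begin{equation}\label{eq:model}
\bx_t=\bA\bz_t,\qquad
\bK\bz_t=\sum_{\tau=1}^{L}\bB_\tau\bz_{t-\tau}+\be_t,\qquad \bK:=\bI-\bM .
\end{equation}
Here $\bA$ is the mixing matrix, the $\bB_\tau$ carry the time-delayed relations, and $\bM$ carries the instantaneous ones. The graph of $\bM$ is acyclic, so $\bM$ is nilpotent and $\bK$ is invertible. All variables are centered and square integrable, and the noise $\be_t$ has covariance $\bI$. Hats mark the objects of a second, estimated model with the same dimensions. Equalities between random vectors hold almost surely.

The noise entering at time $t$ is uncorrelated with the earlier latent vectors. Multiplying the latent equation by $\be_t^T$ and taking expectations therefore gives $\bK\,\E[\bz_t\be_t^T]=\bI$. We record the two facts together:
\begin{equation}\label{eq:cov}
\E[\bz_u\be_t^T]=
\begin{cases}
\mathbf{0}, & u<t,\\
\bK^{-1}, & u=t.
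\end{cases}
\end{equation}
The same formula holds for the estimated model.

\paragraph{Remark on the Stability of the Model}
The first line of Eq.~\eqref{eq:cov} is our only use of whiteness and stability. In a stable autoregression, $\bz_u$ is a mean-square limit of linear combinations of $\be_u,\be_{u-1},\dots$, and these are uncorrelated with $\be_t$ for $t>u$. The root condition for stability is printed in~\cite{song} for $\det(\bI-\sum_\tau\bB_\tau y^{-\tau})$, while the characteristic determinant of Eq.~\eqref{eq:model} has $\bK$ in place of $\bI$. Neither determinant enters our proof. The first line of Eq.~\eqref{eq:cov} is in any case part of the structural model of~\cite{song}, and the first step of the proof there uses it too.

\section{Theoretical Guarantees}

The following is Theorem~1 of~\cite{song}.\footnote{Condition A1 in~\cite{song} also mentions a noise $\mathbf{e}_t$, which does not occur in the model. It calls the components of $\be_t$ i.i.d.; we allow them to have different laws.}

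\begin{theorem}[Latent Indeterminacy]\label{thm:main}
Let a true model $(\bA,\{\bB_\tau\},\bM,p_{\be})$ and an estimated model $(\hat\bA,\{\hat\bB_\tau\},\hat\bM,p_{\hat\be})$ generate the same process $\bx_t$ through Eq.~\eqref{eq:model}, and hence the same autocovariances $\mathbf{R}_{\bx}(0),\dots,\mathbf{R}_{\bx}(L)$. Assume A1--A3 for both models and A4 for the true one. Then there are an invertible $\bS\in\R^{n\times n}$ and a signed permutation matrix $\bP$ such that $\hat\be_t=\bP\be_t$ and
\begin{equation}\label{eq:claim}
\hat\bA=\bA\bS,\qquad
\bI-\hat\bM=\bP(\bI-\bM)\bS,\qquad
\hat\bB_\tau=\bP\bB_\tau\bS\quad(1\le\tau\le L).
\end{equation}
\begin{itemize}
\item A1 (Temporally white noise). The noise is uncorrelated across time. At each time its components are mutually independent, with mean $0$ and variance $1$.
\item A2 (Rank sufficiency). The matrices $\bA\in\R^{m\times n}$, $m\ge n$, and $\bB_L$ have rank $n$.
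\item A3 (Process stability). The latent autoregression in Eq.~\eqref{eq:model} is stable.
\item A4 (Non-Gaussianity). No two components of $\be_t$ are both Gaussian.
\end{itemize}
\end{theorem}

\paragraph{Proof Sketch}
There are three steps. First, correlating $\bA\bz_t=\hat\bA\hat\bz_t$ with $\be_t$ gives $\bS$, and we \emph{define} $\bP$ by $\hat\bK=\bP\bK\bS$. Second, this choice cancels the present latent vector from $\hat\be_t-\bP\be_t$. The difference is then a linear function of the past that is uncorrelated with the past, so it vanishes, and so do its coefficients. Finally, $\bP$ is orthogonal, and we delete the rows and columns that contain an entry $\pm1$. Every remaining component of either noise vector is a combination of components of the other, with weights of size at most some $c<1$. A bound $|\varphi(s)-e^{-s^2/2}|\le\gamma s^2$ on all their characteristic functions therefore passes from $|s|\le r$ to $|s|\le r/c$. For each $\gamma>0$ it holds near $0$, hence everywhere. All remaining components are thus Gaussian, and A4 forces there to be none.

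\paragraph{Discussion}
The proof does not use the rank of $\bB_L$, and it uses acyclicity only to invert $\bK$ and $\hat\bK$.

The hypothesis that both models generate $\bx_t$, which Step~4 of~\cite{song} also uses, cannot be replaced by equality of autocovariances alone. Take $m=n=2$, $L=1$, $\bM=\hat\bM=\mathbf{0}$ and $\bB_1=\hat\bB_1=\bI/2$, with i.i.d.\ standardized Laplace noise in both models. Let $\bA=\bI$ and let $\hat\bA$ be the rotation by $\pi/4$. Both models have autocovariances $\frac43 2^{-|k|}\bI$. Yet Eq.~\eqref{eq:claim} forces $\bS=\hat\bA$ and $\bP=\hat\bA^{-1}$, which is not a signed permutation. The next two corollaries show what our proof gives under weaker notions of equivalence.

\begin{corollary}[Second-order Identifiability]\label{cor:second}
Let two models satisfying A1--A3 generate processes $\bx_t$ and $\hat\bx_t$ with the same autocovariances at lags $0,\dots,L$. Then Eq.~\eqref{eq:claim} holds with $\bS$ invertible and $\bP$ orthogonal.
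\end{corollary}

\begin{proof}
Let $\hat\bA^{+}$ be a left inverse of $\hat\bA$, and set
\[
\bz'_t=\hat\bA^{+}\bx_t,\qquad
\be'_t=\hat\bK\bz'_t-\sum_{\tau=1}^L\hat\bB_\tau\bz'_{t-\tau}.
\]
Applied to $\hat\bx$, these formulas return $\hat\bz_t$ and $\hat\be_t$. Since $(\bx_t,\dots,\bx_{t-L})$ and $(\hat\bx_t,\dots,\hat\bx_{t-L})$ have the same second moments,
\[
\E\|\bx_t-\hat\bA\bz'_t\|^2=0,\qquad
\E[\be'_t(\be'_t)^T]=\bI,\qquad
\E[\bz'_{t-\tau}(\be'_t)^T]=\mathbf{0}\quad(1\le\tau\le L).
\]
Steps~1 and~2 of Appendix~\ref{app:proof} need only these properties and the latent equation, so they apply with $(\bz',\be')$ in place of $(\hat\bz,\hat\be)$.
\end{proof}

\begin{corollary}[Finite-window Identifiability]\label{cor:window}
In Corollary~\ref{cor:second}, suppose also that A4 holds and that $(\bx_t,\dots,\bx_{t-L})$ and $(\hat\bx_t,\dots,\hat\bx_{t-L})$ have the same law. Then $\bP$ is a signed permutation, and $\hat\be_t$ has the law of $\bP\be_t$.
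\end{corollary}

\begin{proof}
The vector $\be'_t=\bP\be_t$ of the previous proof now has the law of $\hat\be_t$. Its components are therefore independent, and Step~3 of Appendix~\ref{app:proof} applies.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Linear Temporal Models}
Theorem~\ref{thm:main} is due to Song et al.~\cite{song}, who build on the state-space analysis of Zhang and Hyv\"arinen~\cite{zh}. Corollary~\ref{cor:second} is the intermediate conclusion of their first three steps. For non-Gaussian structural autoregressions, the established method is to identify the reduced form and then apply ICA to its residuals~\cite{hzsh,gmr}. The orthogonality argument in our Step~2 is the classical uniqueness of the linear prediction error, which also underlies that method. We apply it to the difference of the two structural equations, so no reduced form has to be computed and converted back.

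\paragraph{Identifiability of ICA}
The statement proved in Step~3 is Comon's~\cite{comon}, who obtained it from the Darmois--Skitovich theorem. Forr\'e~\cite{forre} gives a full account of this theory by finite differences and Marcinkiewicz's theorem, without moment assumptions. The shortest earlier proofs that we know diagonalize the Hessian of a log-density or log-characteristic function; see Theis~\cite{theis} and Hyv\"arinen, Khemakhem and Monti~\cite{hkm}. Under A1 alone, densities need not exist and characteristic functions may vanish. That route must then take a local logarithm, differentiate it twice, solve the resulting equations, and extend the solution to the whole line.

Closest to Step~3 are the recent arguments of Jha, Besserve and Buchholz~\cite{jha} and of Laplante, Ambroise and Humbert~\cite{laplante}. They show that mixing strictly decreases the total squared Wasserstein distance to the Gaussian, which requires the equality case of a transport inequality~\cite{js}. Step~3 needs no strict inequality. Its bound stays the same, and the interval on which it holds grows.

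\paragraph{Gaussian Fixed Points}
Characterizing the Gaussian law by iterating a distributional identity goes back to P\'olya~\cite{polya}; see also Bryc~\cite{bryc}. Comparing characteristic functions on the scale $s^2$ is the idea of the Fourier metrics of Gabetta, Toscani and Wennberg~\cite{gtw}. The product inequality comes from the textbook proof of the central limit theorem~\cite{durrett}. Step~3 applies these ideas to the components of both noise vectors at once, using $\bP$ and $\bP^T$ to close the iteration. We have not seen ICA identifiability proved in this form.

\section{Conclusion}

The Latent Indeterminacy theorem follows from two elementary observations. A random vector orthogonal to itself is zero, and a quadratic bound on characteristic functions extends to a larger interval under mixing. The resulting proof is self-contained, covers every $m\ge n$, and needs only second moments of the noise.

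\appendix
\section{Technical Appendices}

\subsection{Discussion of the Autocovariance Proof}

Step~2 of the proof in~\cite{song} inverts the $mL\times mL$ covariance matrix of $L$ consecutive observations. Each observation lies in the column space of $\bA$, so this matrix has rank at most $nL$ and is singular when $m>n$. That argument thus needs a preliminary restriction to the column space of $\bA$. The proof below never forms this matrix and treats $m=n$ and $m>n$ alike.

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:proof}

Write $\varphi_X(s)=\E[e^{isX}]$. We use only the first properties of characteristic functions~\cite[Section~3.3]{durrett}: they determine the law, they multiply over independent sums, and $\varphi_X(s)=1-s^2/2+o(s^2)$ as $s\to0$ when $X$ has mean $0$ and variance $1$.

\begin{proof}
\textbf{Step 1: Aligning the Latent Coordinates.}
Multiply $\bA\bz_0=\hat\bA\hat\bz_0$ by $\be_0^T$ and take expectations. By Eq.~\eqref{eq:cov},
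\[
\bA\bK^{-1}=\hat\bA\,\E[\hat\bz_0\be_0^T].
\]
The left side has rank $n$, so the $n\times n$ matrix $\E[\hat\bz_0\be_0^T]$ is invertible. Hence $\hat\bA=\bA\bS$ for an invertible $\bS$. Cancelling $\bA$ in $\bA\bz_t=\bA\bS\hat\bz_t$ gives $\bz_t=\bS\hat\bz_t$ for all $t$. Define $\bP=\hat\bK\bS^{-1}\bK^{-1}$, so that $\bI-\hat\bM=\bP(\bI-\bM)\bS$.

\medskip\noindent
\textbf{Step 2: Subtracting the Two Models.}
Since $\hat\bK\hat\bz_t=\bP\bK\bz_t$, the two latent equations give
\[
\hat\be_t-\bP\be_t=\sum_{\tau=1}^L\bD_\tau\bz_{t-\tau},
\qquad \bD_\tau:=\bP\bB_\tau-\hat\bB_\tau\bS^{-1}.
\]
By Eq.~\eqref{eq:cov}, both $\be_t$ and $\hat\be_t$ are uncorrelated with each $\bz_{t-\tau}=\bS\hat\bz_{t-\tau}$. The two sides are therefore equal and orthogonal in mean square, so both are zero.

From the left side, $\hat\be_t=\bP\be_t$, and taking covariances gives $\bP\bP^T=\bI$. On the right side, if $\tau$ were the smallest lag with $\bD_\tau\ne\mathbf{0}$, then multiplying by $\be_{t-\tau}^T$ and using Eq.~\eqref{eq:cov} would give $\bD_\tau\bK^{-1}=\mathbf{0}$. So every $\bD_\tau$ vanishes, that is, $\hat\bB_\tau=\bP\bB_\tau\bS$.

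\medskip\noindent
\textbf{Step 3: Excluding Nontrivial Mixing.}
Suppose that the orthogonal matrix $\bP$ is not a signed permutation, and fix $t$. An entry $\pm1$ of $\bP$ is the only nonzero entry in its row and column. Delete all such rows and columns, along with the corresponding components of $\hat\be_t$ and $\be_t$. What remains is an orthogonal matrix of size at least $2$, whose largest entry in absolute value is some $c\in(0,1)$. Because $\hat\be_t=\bP\be_t$ and $\be_t=\bP^T\hat\be_t$, every remaining component $X$ of \emph{either} vector can be written as
\[
X=\sum_j a_jY_j,\qquad \sum_j a_j^2=1,\qquad |a_j|\le c,
\]
where the $Y_j$ are the remaining components of the other vector, and so are independent.

Fix $\gamma>0$. The components have mean $0$ and variance $1$, so there is an $r>0$ such that
\begin{equation}\label{eq:bound}
\bigl|\varphi_X(s)-e^{-s^2/2}\bigr|\le\gamma s^2
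\qquad\text{for every remaining $X$ and all $|s|\le r$.}
\end{equation}
Now let $|s|\le r/c$, so that $|a_js|\le r$. Exchanging the factors below one at a time, all of modulus at most $1$, we get
\begin{align*}
\bigl|\varphi_X(s)-e^{-s^2/2}\bigr|
&=\Bigl|\prod_j\varphi_{Y_j}(a_js)-\prod_j e^{-(a_js)^2/2}\Bigr|\\
&\le\sum_j\bigl|\varphi_{Y_j}(a_js)-e^{-(a_js)^2/2}\bigr|
\le\sum_j\gamma a_j^2s^2=\gamma s^2 .
\end{align*}
Thus Eq.~\eqref{eq:bound} holds with $r/c$ in place of $r$, and by repetition it holds for all real $s$. Since $\gamma$ was arbitrary, $\varphi_X(s)=e^{-s^2/2}$ for every remaining $X$. At least two components of $\be_t$ are then Gaussian, contrary to A4. Hence $\bP$ is a signed permutation matrix.
\end{proof}

\end{document}
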